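# A SHORT PROOF OF THE ONDES–HUNTER DISCRETIZATION BOUND FOR TWO SPHERICAL QUADRATIC OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider minimizing two convex quadratics with spherical level sets on a compact convex set whose interior contains the efficient set, a segment of length $\ell$. Ondes and Hunter showed that replacing the feasible set by a finite subset of dispersion $t$ moves the efficient set by at most $\sqrt{t\ell+t^2}$ in Hausdorff distance. We derive this bound from the triangle inequality and one quadratic identity. The same argument improves their objective-space rate from $O(\sqrt t)$ to $O(t)$. A rectangular grid shows that $\sqrt{t\ell+t^2}$ is the least upper bound whenever the ball of that radius about the midpoint of the efficient set is feasible. For a fixed problem, this holds for all small $t$.

## 1 INTRODUCTION

We study the error caused by discretizing the bi-objective problem

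$$\text{Problem } M\text{:}\quad \text{minimize } \mathbf f(\mathbf x)=(f_1(\mathbf x),f_2(\mathbf x))\quad\text{s.t.}\quad \mathbf x\in\mathcal X\subset\mathbb R^q .$$

A point *dominates* another if it is no worse on both objectives and better on at least one. The feasible points that no feasible point dominates form the efficient set $\mathcal E$, and $\mathcal P=\mathbf f(\mathcal E)$ is the Pareto set.

A *discretization* is a nonempty finite set $\mathcal X_m\subset\mathcal X$. Restricting Problem $M$ to $\mathcal X_m$ gives an efficient set $\mathcal E_m$ and a Pareto set $\mathcal P_m$. Using the Euclidean norm throughout, write

$$d(\mathcal A,\mathcal B)=\sup_{\mathbf a\in\mathcal A}\inf_{\mathbf b\in\mathcal B}\|\mathbf a-\mathbf b\|,\qquad \mathbb H(\mathcal A,\mathcal B)=\max\{d(\mathcal A,\mathcal B),d(\mathcal B,\mathcal A)\}.$$

The *dispersion* of $\mathcal X_m$ is $t=d(\mathcal X,\mathcal X_m)$. We write $B(\mathcal A,r)$ for the set of points at distance at most $r$ from a set or point $\mathcal A$.

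In simulation optimization, the objectives are expectations that are estimated at the points of $\mathcal X_m$. The total error is then at most a sampling term plus a deterministic term, $\mathbb H(\mathcal E,\mathcal E_m)$ or $\mathbb H(\mathcal P,\mathcal P_m)$. Ondes and Hunter (2021) bound the deterministic terms in the following setting.

**Assumption 1** Problem $M$ and the dispersion $t>0$ satisfy these conditions.

1. For $k=1,2$, $f_k(\mathbf x)=b_k+a_k\|\mathbf x-\mathbf x_k^*\|^2$ with $a_k>0$ and $b_k\in\mathbb R$. The minimizers are a distance $\ell:=\|\mathbf x_1^*-\mathbf x_2^*\|>0$ apart.
2. The dimension is $q\ge2$, and $\mathcal X$ is a compact convex set with $\operatorname{conv}\{\mathbf x_1^*,\mathbf x_2^*\}$ in its interior.
3. $B(\mathcal E,t)\subset\mathcal X$.

## 2 THE MAIN RESULT

Ondes and Hunter (2021) attribute the inequality $d(\mathcal E,\mathcal E_m)\le t$ to Pardalos et al. (2017). They describe obtaining the other direction by finding the worst configuration of sampled points, including a family of $t$-radius balls along $\mathcal E$. Their full treatment is the thirty-page article of Ondes and Hunter (2023), and we know of no other proof. We could not consult the full text of that article, so our comparisons rest on its abstract and on the 2021 paper. For general Lipschitz objectives, Ondes (2024) bounds a different error measure in terms of the dispersion.

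The proof below involves no optimization over configurations. It pairs each point of $\mathcal E_m$ with the point of $\mathcal E$ that is closer to both minimizers *by the same amount*, and then uses a single sampled point to show that this amount is at most $t$.

**Theorem 1** *Let Assumption 1 hold, and put $\rho=\sqrt{t\ell+t^2}$ and $\mathbf c=(\mathbf x_1^*+\mathbf x_2^*)/2$.*

*(a) Every discretization with dispersion $t$ satisfies $\mathbb H(\mathcal E,\mathcal E_m)\le\rho$.*

*(b) Every such discretization also satisfies $\mathbb H(\mathcal P,\mathcal P_m)\le\sqrt{a_1^2+a_2^2}\;t(2\ell+t)$. This is $O(t)$, and hence $O(\sqrt t)$, as $t\to0$.*

*(c) If $B(\mathbf c,\rho)\subseteq\mathcal X$, then $\rho$ is the least upper bound of $\mathbb H(\mathcal E,\mathcal E_m)$ over the discretizations of $\mathcal X$ with dispersion exactly $t$.*

Given any $t$, $\ell$ and $q\ge2$, a large ball $\mathcal X$ satisfies both Assumption 1 and the condition in (c). Thus $\rho$ is the least bound in terms of $t$ and $\ell$ that is valid under Assumption 1, which is how we read Theorem 1 of Ondes and Hunter (2021). Since $\mathbf c\in\operatorname{int}(\mathcal X)$, it is also the least upper bound for each fixed problem once $t$ is small enough.

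Sharpness for *every* pair $(\mathcal X,t)$ allowed by Assumption 1 is false, so (c) needs some condition. For example, if $\mathcal X=B(\mathcal E,t')$ with $t<t'<\rho$, then $\mathbb H(\mathcal E,\mathcal E_m)\le t'$ for every discretization with dispersion $t$.

### 2.1 The Upper Bounds

*Proof of (a) and (b).* Let $r_k(\mathbf x)=\|\mathbf x-\mathbf x_k^*\|$. Dominance is the same for $(r_1,r_2)$ as for $(f_1,f_2)$. For $\lambda\in[0,1]$, the feasible point $\mathbf z=(1-\lambda)\mathbf x_1^*+\lambda\mathbf x_2^*$ has $r_1(\mathbf z)=\lambda\ell$ and $r_2(\mathbf z)=(1-\lambda)\ell$. Expanding squares gives Stewart's classical identity,

$$\|\mathbf x-\mathbf z\|^2=(1-\lambda)\,r_1(\mathbf x)^2+\lambda\,r_2(\mathbf x)^2-\lambda(1-\lambda)\ell^2\qquad(\mathbf x\in\mathbb R^q).\tag{1}$$

Given a point $\mathbf y$, put $\delta=(r_1(\mathbf y)+r_2(\mathbf y)-\ell)/2$. The numbers $r_1(\mathbf y)-\delta$ and $r_2(\mathbf y)-\delta$ sum to $\ell$. By the triangle inequality, they and $\delta$ are nonnegative. So we can choose $\lambda\in[0,1]$ such that

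$$r_k(\mathbf y)=r_k(\mathbf z)+\delta,\qquad k=1,2.\tag{2}$$

Substituting (2) into (1) gives

$$\|\mathbf y-\mathbf z\|^2=4\lambda(1-\lambda)\,\delta\ell+\delta^2\le\delta\ell+\delta^2.\tag{3}$$

This recovers the known fact that $\mathcal E=\operatorname{conv}\{\mathbf x_1^*,\mathbf x_2^*\}$. A point $\mathbf y$ off this segment has $\delta>0$, so $\mathbf z$ dominates it. A point on the segment minimizes $r_1+r_2$, so nothing dominates it.

*From $\mathcal E_m$ to $\mathcal E$.* Let $\mathbf y\in\mathcal E_m$, and take $\delta$ and $\mathbf z$ as in (2). Some $\mathbf p\in\mathcal X_m$ is within $t$ of $\mathbf z$, so

$$r_k(\mathbf p)\le r_k(\mathbf z)+t=r_k(\mathbf y)+t-\delta,\qquad k=1,2.$$

Since $\mathbf p$ does not dominate $\mathbf y$, we have $\delta\le t$. By (3), $\|\mathbf y-\mathbf z\|\le\rho$.

*From $\mathcal E$ to $\mathcal E_m$.* Let $\mathbf z\in\mathcal E$, and take $\mathbf p\in\mathcal X_m$ within $t$ of $\mathbf z$. As $\mathcal X_m$ is finite, some $\mathbf y\in\mathcal E_m$ equals or dominates $\mathbf p$. By (1), $\|\mathbf y-\mathbf z\|\le\|\mathbf p-\mathbf z\|\le t\le\rho$. This proves (a).

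In both directions, the pair $\mathbf y,\mathbf z$ satisfies $|r_k(\mathbf y)-r_k(\mathbf z)|\le t$ and $r_k(\mathbf z)\le\ell$. Hence

$$|f_k(\mathbf y)-f_k(\mathbf z)|=a_k\,|r_k(\mathbf y)^2-r_k(\mathbf z)^2|\le a_k\,t(2\ell+t),\qquad k=1,2,$$

which proves (b). ∎

The ingredients are classical. The point in (2) is where the incircle of the triangle $\mathbf x_1^*\mathbf x_2^*\mathbf y$ touches the side $\mathcal E$, and the comparison with $\mathbf p$ is the usual covering argument of Lipschitz optimization. The fact that a dominating point is at least as close to every point of the segment is known from spatial skyline queries (Sharifzadeh and Shahabi 2006; Son et al. 2009).

### 2.2 The Bound Is Least

*Proof of (c).* Choose orthonormal coordinates with $\mathbf c=\mathbf 0$ and $\mathbf x_2^*=-\mathbf x_1^*=(\ell/2)\mathbf e_1$. Take $s\in(0,t)$ close enough to $t$ that $s\ell+s^2\ge t^2$, and set

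$$\mathbf y=\sqrt{s\ell+s^2}\;\mathbf e_2 .$$

Then $t\le\|\mathbf y\|<\rho$, so $\mathbf y$ is feasible, and $r_1(\mathbf y)=r_2(\mathbf y)=\ell/2+s$.

Define $h>0$ by $s^2+(q-1)h^2=t^2$. Let $\mathcal G$ be the grid of points whose first coordinate is an odd multiple of $s$ and whose other coordinates are odd multiples of $h$. Every point of $\mathbb R^q$ is within $t$ of $\mathcal G$, and every grid point has norm at least $t$.

Let $\mathcal X_m$ consist of $\mathbf y$ and the nearest-point projections onto $\mathcal X$ of the finitely many points of $\mathcal G\cap B(\mathcal X,t)$. Each point of $\mathcal X_m\setminus\{\mathbf y\}$ is either a grid point or a boundary point of $\mathcal X$. Boundary points have norm at least $\rho$, because $B(\mathbf 0,\rho)\subseteq\mathcal X$.

*The dispersion is $t$.* Projection onto the closed convex set $\mathcal X$ does not increase the distance to any feasible point, so the dispersion is at most $t$. It is at least $t$ because no point of $\mathcal X_m$ is closer than $t$ to $\mathbf 0$.

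*The point $\mathbf y$ belongs to $\mathcal E_m$.* A grid point lies off the first axis and has first coordinate at least $s$ in absolute value. It is therefore farther than $\ell/2+s$ from one of the minimizers, and does not dominate $\mathbf y$. A boundary point is farther from $\mathbf 0$ than $\mathbf y$ is, so by (1) with $\lambda=1/2$ it does not dominate $\mathbf y$ either.

Thus $\mathbb H(\mathcal E,\mathcal E_m)\ge d(\{\mathbf y\},\mathcal E)=\sqrt{s\ell+s^2}$, which tends to $\rho$ as $s\uparrow t$. Together with (a), this proves (c). ∎

### 2.3 A Bound That Does Not Involve $\ell$

The corollary of Ondes and Hunter (2021) follows from the inequality $\ell\le2tm^*$, as it does in their paper.

**Corollary 2** *Under Assumption 1, $\mathbb H(\mathcal E,\mathcal E_m)\le t\sqrt{2m^*+1}$, where $m^*=|\mathcal P_m|$.*

*Proof.* Choose one preimage in $\mathcal E_m$ for each point of $\mathcal P_m$. By (1), points with the same image are equally far from any given point of $\mathcal E$. Since $d(\mathcal E,\mathcal E_m)\le t$, the $m^*$ balls of radius $t$ about the chosen points cover $\mathcal E$. Each covers a length of at most $2t$, so $\ell\le2tm^*$. Now apply Theorem 1(a). ∎

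## 3 CONCLUDING REMARKS

Under Assumption 1, every point of $\mathcal E_m$ lies in the ellipsoid $r_1+r_2\le\ell+2t$, and $\sqrt{t\ell+t^2}$ is the semi-minor axis of this ellipsoid. The square root appears only when an excess of at most $t$ in each $r_k$ is converted into a distance in the decision space. This is why the objective-space error is $O(t)$. We do not treat nonspherical level sets or the sampling error.

## REFERENCES

Ondes, B. E. 2024. "Global multi-objective simulation optimization with low-dispersion point sets". In *Proceedings of the 2024 Winter Simulation Conference*.

Ondes, B. E., and S. R. Hunter. 2021. "On the Hausdorff distance between a Pareto set and its discretization". In *Proceedings of the 2021 Winter Simulation Conference*.

Ondes, B. E., and S. R. Hunter. 2023. "An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization". *Optimization Letters* 17:45–74.

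Pardalos, P. M., A. Žilinskas, and J. Žilinskas. 2017. *Non-Convex Multi-Objective Optimization*. Springer.

Sharifzadeh, M., and C. Shahabi. 2006. "The spatial skyline queries". In *Proceedings of the 32nd International Conference on Very Large Data Bases*, 751–762.

Son, W., M.-W. Lee, H.-K. Ahn, and S.-w. Hwang. 2009. "Spatial skyline queries: An efficient geometric algorithm". arXiv:0903.3072.
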